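\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A complexity dichotomy and tight approximation bounds for radio resource allocation in OFDMA networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the assignment of subcarriers and transmission formats to the users of an OFDMA network at minimum total power. Detti, Moretti and Abrardo proved the problem strongly NP-hard with one cell and formats $\{1,\bar q\}$, for a suitable $\bar q$. We determine its complexity for every number of cells, every format set $Q$ and every rate requirement $r$. With one cell, the answer depends on an explicit number $\gamma(Q,r)\ge1$. A single assignment computation gives a $\gamma$-approximation, and whenever $\gamma>1$ the problem is strongly NP-hard to approximate within some constant greater than one. With two or more cells, even feasibility is always strongly NP-hard. For every set of two formats we show that the ratio $\gamma$ is optimal up to an absolute constant, unless P${}={}$NP. For the formats $\{1,\bar q\}$ and $r\le\bar q$, it is optimal up to a factor that tends to one as $r$ grows.
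\end{abstract}

\section{Introduction}\label{sec:intro}

An orthogonal frequency-division multiple access (OFDMA) system splits its bandwidth into subcarriers whose quality differs from user to user. In margin adaptive allocation \cite{Wong}, the transmitter decides who uses each subcarrier, and with which format, so as to meet all rate requirements with the least power. Small formats need less power per bit but occupy more subcarriers, so the two decisions interact.

With one format, the single-cell problem is a network flow problem, while the multi-cell problem is strongly NP-hard \cite{AADM}; see also \cite{ADNPS}. Detti, Moretti and Abrardo \cite{DMA} showed that the single-cell problem is strongly NP-hard with two formats $\{1,\bar q\}$, where $\bar q$ is chosen by the reduction. Belleschi, Detti and Abrardo \cite{BDA} ruled out a constant approximation factor for the general multi-format problem. In the model considered here, such a statement needs the formats to vary, because each fixed format set admits a constant factor (Section~\ref{sec:algo}). For continuous rates, hardness is known for general rate functions \cite{Huang} and for the logarithmic one \cite{Yuan,LiuDai,Liu}. Liu and Dai \cite[Remark~2]{LiuDai} also state strong NP-hardness for the discrete rates $\{1,2\}$. These results show that some format sets are hard. They do not say whether the format set of a given system is hard, or how well it can be approximated.

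In this paper we answer the first question for all format sets, and the second, up to an absolute constant, for all sets of two formats. Both answers use the same parameter $\gamma$. For example, take the formats $\{1,\bar q\}$ of \cite{DMA}, with basic spectral efficiency $\eta_0$, and assume P${}\neq{}$NP. For \emph{every} $\bar q\ge2$, every $\eta_0$ and every requirement $r\ge2$, the problem is strongly NP-hard and has no polynomial-time approximation scheme. For $2\le r\le\bar q$, the best ratio achievable in polynomial time is
\[
\Theta\left(\frac{2^{\bar q\eta_0}-1}{r\,(2^{\eta_0}-1)}\right),
\]
where the hidden constants are absolute and tend to $1$ as $r\to\infty$. For three or more formats and arbitrary requirements, we determine the best ratio only up to a fourth power and a constant factor.

Our reductions use several known ideas. Users that choose between one good subcarrier and several poor ones appear in \cite{DMA,Yuan}. Auxiliary users enforce the choice of a triple, much as the dummy jobs of \cite{LST} do. The gaps come from \cite{Petrank} and from the conflict graph of \cite{FGLSS}. Two further constructions are needed, in Lemma~\ref{lem:balance} and in Theorem~\ref{thm:two}. They deal with users that gain nothing from extra subcarriers and with formats that are close to each other.

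Section~\ref{sec:model} defines the problem and the parameter $\gamma$. Section~\ref{sec:comp} contains the classification and the lower bounds. The algorithm is given in Section~\ref{sec:algo}, and Section~\ref{sec:conc} concludes.

\section{System model and problem definition}\label{sec:model}

We use the model of \cite{DMA}, with the noise power normalized to $1$. There are $c$ cells, $n$ users and $m$ subcarriers. User $i$ belongs to cell $\kappa(i)$ and has a positive integer requirement $r_i$. The formats form a finite set $Q$ of positive integers, with $a=\min Q$ and $b=\max Q$. Format $q$ carries $q$ units of rate and needs the signal-to-interference ratio
\[
s(q)=2^{q\eta_0}-1 .
\]
Both $s(q)$ and $s(q)/q$ are strictly increasing. The number $\eta_0$ is an arbitrary fixed positive rational. The values $s(q)$ therefore lie in a fixed real number field, where arithmetic and comparisons take polynomial time.

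On subcarrier $j$, user $i$ has direct gain $G_i(j)>0$, and gain $G_i^{\kappa}(j)\ge0$ from the base station of each other cell $\kappa$. An allocation chooses, for each $j$, a set $S(j)$ with at most one user per cell, and a format $q_{ij}\in Q$ for each $i\in S(j)$. It is \emph{feasible} if the formats of each user $i$ sum to at least $r_i$ and, for each $j$, the system
\begin{equation}\label{eq:sir}
G_i(j)\,p_{ij}=s(q_{ij})\Bigl(1+\sum_{i'\in S(j)\setminus\{i\}}G_i^{\kappa(i')}(j)\,p_{i'j}\Bigr),\qquad i\in S(j),
\end{equation}
has a nonnegative solution. The radio resource allocation problem (RRAP) asks for a feasible allocation that minimizes $\sum p_{ij}$.

We write RRAP$(c,Q,r)$ for the problem in which $c$ and $Q$ are fixed and all users have the same fixed requirement $r$. A task is \emph{strongly NP-hard} if it is NP-hard on instances whose gains have polynomially bounded numerators and denominators.

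When $c=1$, we call $\pi_{ij}=1/G_i(j)$ the \emph{cost} of subcarrier $j$ for user $i$. System \eqref{eq:sir} then reads $p_{ij}=\pi_{ij}s(q_{ij})$.

\subsection{The parameter $\gamma$}

A user with requirement $r$ needs at least $k=\lceil r/b\rceil$ subcarriers. If $k-t$ subcarriers carry the largest format, the remaining requirement is
\[
d_t=r-(k-t)b,\qquad t=0,\ldots,k .
\]
Note that $(t-1)b<d_t\le tb$.

Let $C(d)$ be the least value of $\sum_\tau s(u_\tau)$ over all finite sequences $u$ of formats with $\sum_\tau u_\tau\ge d$. Let $C_h(d)$ be the same minimum over sequences of length at most $h$, or $\infty$ if there is no such sequence. Both are $0$ for $d\le0$. Thus $C_h(d)$ is the power needed to carry rate $d$ on $h$ subcarriers of cost $1$. Clearly
\begin{equation}\label{eq:Clow}
C(d)\ge d\,s(a)/a\qquad\mbox{and}\qquad C(d_t)\ge t\,s(a).
\end{equation}

Define $w_1,\ldots,w_k$ in turn, letting $w_t$ be the smallest format such that $w_1+\cdots+w_t\ge d_t$. The rate left for $w_t$ to cover is $d_t-\sum_{\tau<t}w_\tau$. It is at most $d_t-d_{t-1}=b$, so $w_t$ exists. It grows by $b-w_t\ge0$ from step $t$ to step $t+1$, so $w_1\le\cdots\le w_k$. Put $W_t=s(w_1)+\cdots+s(w_t)$, with $W_0=0$, and
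\begin{equation}\label{eq:gamma}
\gamma=\gamma(Q,r)=\max_{1\le t\le k}\frac{W_t}{C(d_t)}\ \ge 1 .
\end{equation}

The following examples will be useful.
\begin{itemize}
\item If $|Q|=1$, then $\gamma=1$ for all $r$. If $|Q|\ge2$, then $\gamma(Q,ab)>1$, because $W_k=a\,s(b)>b\,s(a)\ge C(ab)$.
\item If $Q=\{1,\bar q\}$ and $r\ge2$, then $k<r$, so $w_k=\bar q$ and $W_k>r\,s(1)=C(r)$. Hence $\gamma>1$. For $2\le r\le\bar q$ we have $\gamma=s(\bar q)/(r\,s(1))$.
\item If $Q=\{2,3\}$, then $\gamma=1$ for $r=4$. For $r=3$, we have $\gamma=1$ exactly when $s(3)\le2s(2)$, that is, when $2^{\eta_0}\le(1+\sqrt5)/2$.
\end{itemize}

\section{Problem complexity}\label{sec:comp}

We begin with the classification of all the problems RRAP$(c,Q,r)$.

\begin{theorem}\label{thm:dich}
Fix any $\eta_0$, $c$, $Q$ and $r$.
\begin{enumerate}
\item[(a)] If $c=1$, then RRAP$(c,Q,r)$ has a polynomial-time $\gamma(Q,r)$-approximation. In particular, it is solvable in polynomial time if $\gamma(Q,r)=1$.
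\item[(b)] If $c=1$ and $\gamma(Q,r)>1$, then there is a constant $\beta>1$ such that approximating RRAP$(c,Q,r)$ within $\beta$ is strongly NP-hard.
\item[(c)] If $c\ge2$, then deciding whether an instance of RRAP$(c,Q,r)$ is feasible is strongly NP-hard.
\end{enumerate}
\end{theorem}

Part (a) is proved in Section~\ref{sec:algo}, where the users may have different requirements. By the first example above, it follows that if the requirements are part of the input and P${}\ne{}$NP, then RRAP is polynomial exactly when $c=1$ and $|Q|=1$. Parts (b) and (c) are proved in Sections~\ref{sec:one} and~\ref{sec:multi}.

\subsection{Gap reductions}

An instance of three-dimensional matching (3DM) consists of disjoint sets $X,Y,Z$ of size $\nu$ and a set $T\subseteq X\times Y\times Z$. A matching is a set of pairwise disjoint triples. We use two known results.

\medskip\noindent
\textbf{Fact 1} (Petrank \cite{Petrank}). There is an absolute constant $\delta_0\in(0,1)$ for which the following is NP-hard. Given a 3DM instance with every element in at most three triples, distinguish the case in which some matching has size $\nu$ from the case in which every matching has size at most $(1-\delta_0)\nu$.

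\medskip\noindent
We may assume that every element lies in some triple, so that $\nu\le|T|\le3\nu$.

\medskip\noindent
\textbf{Fact 2} (\cite{ALMSS,Raz}; see \cite[Section~2]{Feige}). For every $\varepsilon>0$ there is an integer $D$ for which the following is NP-hard. The input is a set of constraints on pairs of variables, where each variable has at most $D$ values and occurs in at most $D$ constraints. Distinguish the case in which all constraints can be satisfied from the case in which every assignment satisfies at most an $\varepsilon$ fraction of them.

\medskip
Fix $Q$ and $r$. An \emph{ideal instance} of RRAP$(1,Q,r)$ has costs that are either $\infty$ or nonnegative integers bounded by a constant. An allocation gives the users disjoint sets of subcarriers. A user may \emph{hold} only subcarriers of finite cost, and spends the least power that meets its requirement on the set it holds. This power is $\infty$ if the set is too small. In our constructions, all unspecified costs are $\infty$.

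A subcarrier is \emph{private} if it has finite cost for only one user. We may assume that this user holds it. A \emph{guard} of a set $F$ of subcarriers is a user with $k-1$ private subcarriers of cost $0$, and with cost $0$ on $F$. A guard must hold a member of $F$, and any one member lets it meet its requirement with no power.

We say that $(Q,r)$ \emph{has gap $\beta$} if some NP-hard promise problem reduces in polynomial time to an ideal instance and a number $V$, with $s(a)\le V=O(m)$, such that the optimum is at most $V$ for yes-instances and at least $\beta V$ for no-instances. Constants here may depend on $\eta_0$, $Q$ and $r$.

\begin{lemma}\label{lem:ideal}
If $(Q,r)$ has gap $\beta$ and $1\le\beta'<\beta$, then approximating RRAP$(1,Q,r)$ within $\beta'$ is strongly NP-hard.
\end{lemma}

\begin{proof}
Replace the cost $0$ by $m^{-2}$ and the cost $\infty$ by $m^2$. For a yes-instance the optimum is now at most $V+s(b)/m$. An allocation that transmits on a formerly infinite cost has power at least $s(a)m^2$, which exceeds $\beta V$ for large $m$. The other allocations have not become cheaper. So for a no-instance the optimum is still at least $\beta V$. For large $m$ we have $\beta'(V+s(b)/m)<\beta V$, and a $\beta'$-approximation separates the two cases. Instances with bounded $m$ can be solved directly.\qed
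\end{proof}

\subsection{One cell}\label{sec:one}

There are two ways to improve on the sequence $w$. One is to use more subcarriers. The other is to distribute the rate differently over the same number of subcarriers. We give a reduction for each.

\begin{lemma}\label{lem:extra}
Let $1\le t\le k$ and $h\ge t+1$, and suppose that $W_{t-1}=C(d_{t-1})$. Put $\lambda=C_{h-1}(d_t)/C_h(d_t)$. Then $(Q,r)$ has gap $1+\delta_0(\lambda-1)/3$, which is at least $\delta_0\lambda/3$.
\end{lemma}

\begin{proof}
Take a 3DM instance from Fact~1, and create a subcarrier for each element of $Y\cup Z$. For each triple $e=(x,y,z)$, create a subcarrier $f_e$ and a user $e$. This user has cost $0$ on $f_e$ and cost $1$ on $y$ and $z$. It also has $k-t$ private subcarriers of cost $0$ and $h-2$ private subcarriers of cost $1$. For each $x\in X$, add a guard of $\{f_e:x\in e\}$.

Put $A=C(d_{t-1})$ and $P=C_h(d_t)$, so that $A\le P$. Subcarriers of cost $0$ may be assumed to carry format $b$. If user $e$ holds $f_e$, it has to carry rate $d_{t-1}$ on its subcarriers of cost $1$. It has at least $h-2\ge t-1$ of these, and $W_{t-1}=A$, so its power is $A$. If it does not hold $f_e$, it has to carry rate $d_t$ on them. Its power is then $P$ if it holds both $y$ and $z$, and at least $\lambda P$ otherwise. Let
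\[
V=(|T|-\nu)A+\nu P\le3\nu P .
\]

Suppose that there is a matching of size $\nu$. Each matched user takes its $y$ and $z$ and leaves $f_e$ to the guard. Every other user $e$ takes $f_e$. The total power is $V$.

Now consider any allocation for a no-instance. For each $x$, select a triple $e\ni x$ such that the guard of $x$ holds $f_e$. The selected users that hold both their $y$ and their $z$ form a matching. Hence at least $\delta_0\nu$ selected users spend at least $\lambda P$. The other selected users spend at least $P$, and the unselected ones at least $A$. The total is at least $V+\delta_0\nu(\lambda-1)P$.\qed
\end{proof}

\begin{lemma}\label{lem:balance}
Suppose that $\gamma>1$, and let $\ell$ be the least index with $C(d_\ell)<W_\ell$. If $C_\ell(d_\ell)=C(d_\ell)$, then $(Q,r)$ has a gap greater than $1$.
\end{lemma}

\begin{proof}
Since $C_1(d_1)=W_1$, we have $\ell\ge2$. Let $\mathcal U$ be the set of nondecreasing sequences $u=(u_1,\ldots,u_\ell)$ of formats with sum at least $d_\ell$. For $u\in\mathcal U$ write $U_\tau=s(u_1)+\cdots+s(u_\tau)$. Since $u_1+\cdots+u_\tau\ge d_\ell-(\ell-\tau)b=d_\tau$, we have
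\begin{equation}\label{eq:tight}
U_\tau\ge C(d_\tau),\qquad\tau=1,\ldots,\ell .
\end{equation}
Call $u$ \emph{tight at $\tau$} if equality holds in \eqref{eq:tight}.

The sequence $(w_1,\ldots,w_\ell)$ is tight at $1,\ldots,\ell-1$, by the choice of $\ell$. By hypothesis, some sequence is tight at $\ell$. No sequence is tight everywhere. Indeed, tightness at $1,\ldots,\ell-1$ gives $u_\tau=w_\tau$ for $\tau<\ell$. Then $u_\ell\ge w_\ell$ by the definition of $w_\ell$, and $U_\ell\ge W_\ell>C(d_\ell)$. So there is an index $t\in\{1,\ldots,\ell-1\}$ such that some $u^*\in\mathcal U$ is tight at all of $1,\ldots,t-1,\ell$, but no sequence is tight at all of $1,\ldots,t,\ell$. In particular,
\[
\Delta=\min_{u\in\mathcal U}\ \sum_{\tau\in\{1,\ldots,t,\ell\}}\bigl(U_\tau-C(d_\tau)\bigr)>0 .
\]

\emph{Construction.} Take a 3DM instance from Fact~1, and create a subcarrier for each element of $Y\cup Z$. For each triple $e=(x,y,z)$, create subcarriers $f_e,g_e$ and a user $e$. This user has cost $0$ on $f_e$, cost $2$ on $g_e$, and cost $1$ on $y$ and $z$. It has $k-2$ private subcarriers:
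\begin{itemize}
\item $k-\ell$ of cost $0$;
\item $\ell-1-t$ of cost $1$;
\item $t-1$ more, with costs $3,4,\ldots,t+1$.
\end{itemize}
For each $x\in X$, add a guard of $\{f_e:x\in e\}$ and a guard of $\{g_e:x\in e\}$.

There are $|T|+2\nu$ users and $k(|T|+2\nu)$ subcarriers. In an allocation of finite power, every user therefore holds exactly $k$ subcarriers and transmits on all of them, and every subcarrier is held. Each guard holds exactly one guarded subcarrier, and each user $e$ holds exactly two of $f_e,g_e,y,z$.

\emph{The power of a user.} The private subcarriers of cost $0$ may be assumed to carry format $b$. Let $\alpha_1\ge\cdots\ge\alpha_\ell$ be the costs of the other subcarriers held by $e$, and put $\alpha_{\ell+1}=0$. Then $\alpha_\tau=t+2-\tau$ for $\tau<t$, and $\alpha_\tau=1$ for $t<\tau<\ell$. The two remaining entries are
\begin{equation}\label{eq:alpha}
\alpha_t=1+[e\mbox{ holds }g_e],\qquad\alpha_\ell=1-[e\mbox{ holds }f_e],
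\end{equation}
where the brackets denote indicators. By the rearrangement inequality and summation by parts, the power of $e$ is
\[
\min_{u\in\mathcal U}\sum_{\tau=1}^{\ell}(\alpha_\tau-\alpha_{\tau+1})U_\tau
\ \ge\ L(\alpha):=\sum_{\tau=1}^{\ell}(\alpha_\tau-\alpha_{\tau+1})C(d_\tau).
\]
We need three special cases.
\begin{itemize}
\item If $e$ holds $f_e$, the coefficient of $U_\ell$ is $0$. The sequence $(w_1,\ldots,w_\ell)$ shows that the power is $L(\alpha)$.
\item If $e$ holds $y$ and $z$, only the indices $1,\ldots,t-1,\ell$ have nonzero coefficients. The sequence $u^*$ shows that the power is $L(\alpha)$.
\item If $e$ holds $g_e$ and one of $y,z$, the indices $1,\ldots,t,\ell$ have coefficient $1$ and the others have coefficient $0$. The power is $L(\alpha)+\Delta$.
\end{itemize}

\emph{The gap.} Exactly $|T|-\nu$ users $e$ hold $f_e$, and exactly $|T|-\nu$ hold $g_e$. The function $L$ is linear. By \eqref{eq:alpha}, the sum of $L(\alpha)$ over the users $e$ is therefore a number $V=\Theta(\nu)$ that does not depend on the allocation.

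Given a matching of size $\nu$, let each matched user take $y,z$ and leave $f_e,g_e$ to the guards. Let each other user $e$ take $f_e,g_e$. The total power is $V$.

For a no-instance, consider the $\nu$ users $e$ that do not hold $f_e$. There is one for each $x$, so those that hold both $y$ and $z$ form a matching. At least $\delta_0\nu$ of them are thus in the third case, and the total power is at least $V+\delta_0\nu\Delta$. As $V=O(\nu)$, the gap is a constant greater than $1$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:dich}(b)]
Let $\ell$ be the least index with $C(d_\ell)<W_\ell$, and let $h$ be the least integer with $C_h(d_\ell)=C(d_\ell)$. Then $h\ge\ell$, since $d_\ell>(\ell-1)b$. If $h>\ell$, Lemma~\ref{lem:extra} applies with $t=\ell$ and $\lambda>1$. If $h=\ell$, Lemma~\ref{lem:balance} applies. In both cases the gap exceeds $1$, and Lemma~\ref{lem:ideal} completes the proof.\qed
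\end{proof}

\subsection{Two or more cells}\label{sec:multi}

As noted in Section~\ref{sec:intro}, the multi-cell problem is known to be hard. The classification needs hardness for each separate choice of $c\ge2$, $Q$ and $r$, which we now prove.

\begin{proof}[of Theorem~\ref{thm:dich}(c)]
It suffices to treat $c=2$, since each further cell can be given one user that neither causes nor suffers interference. Set all direct gains to $1$. Suppose that two users share a subcarrier, with formats $q,q'$ and cross gains $g,g'$. Eliminating the second power from \eqref{eq:sir} gives
\[
p\,\bigl(1-s(q)s(q')gg'\bigr)=s(q)\bigl(1+g\,s(q')\bigr).
\]
So a nonnegative solution exists exactly when $s(q)s(q')gg'<1$.

Fix an integer $K>\max\{s(b),1/s(a)\}$. We give each user, on each subcarrier, a \emph{level} $\theta\in\{0,1,2\}$ and the cross gain $K^{4\theta-3}$. Then $gg'\le K^{-2}$ if the two levels sum to at most $1$, and $gg'\ge K^2$ otherwise. Whatever their formats, two users can thus share a subcarrier exactly when their levels sum to at most $1$.

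Take a 3SAT formula with three literals per clause. By repeating clauses, assume that every variable occurs at least twice. Create a subcarrier for each member of the set $O$ of literal occurrences. The users are as follows, and all unspecified levels are $2$.
\begin{itemize}
\item For a variable with occurrences $o_1,\ldots,o_d$, indexed modulo $d$, cell~1 has users $v_1,\ldots,v_d$. On $o_\tau$, user $v_\tau$ has level $0$ if $o_\tau$ is positive and $1$ otherwise. On $o_{\tau+1}$, it has level $1$ if $o_{\tau+1}$ is positive and $0$ otherwise.
\item For each clause, cell~2 has three users. On the three occurrences in the clause, one of these users has level $1$ and the other two have level $0$.
\end{itemize}
Each cell has $|O|$ users. Pair the users of the two cells arbitrarily, and give each pair $k-1$ new subcarriers on which its two members have level $0$.

There are $k|O|$ subcarriers. In a feasible allocation, every user thus has exactly $k$ of them, and every subcarrier is used in both cells. So level $2$ never occurs. Each user takes the $k-1$ subcarriers of its pair and one occurrence.

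The users and occurrences of a variable form a cycle, which has exactly two perfect matchings. Read $v_\tau\mapsto o_\tau$ as the value true and $v_\tau\mapsto o_{\tau+1}$ as false. In both cases, the user of cell~1 on an occurrence has level $0$ exactly when the literal is true. The level-$1$ user of each clause must therefore be placed on a true literal, and the formula is satisfied.

Conversely, given a satisfying assignment, use the corresponding matchings in cell~1. In cell~2, place the level-$1$ user of each clause on a true literal and the other two users on the remaining occurrences. With format $b$ everywhere, this allocation is feasible.\qed
\end{proof}

\subsection{Two transmission formats}

We now show that with two formats, the setting of \cite{DMA}, the ratio in Theorem~\ref{thm:dich}(a) is essentially the best possible. Let $\delta=\delta_0/168$.

\begin{theorem}\label{thm:two}
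Let $Q=\{a,b\}$ with $a<b$, and let $\eta_0$ and $r$ be arbitrary.
\begin{enumerate}
\item[(a)] Approximating RRAP$(1,Q,r)$ within any factor $1\le\beta<\delta\gamma(Q,r)$ is strongly NP-hard.
\item[(b)] For every $\varepsilon\in(0,1)$ there is an integer $h_0$, depending only on $\varepsilon$, with the following property. If $d_1\ge h_0a$, the same holds for any factor $1\le\beta<(1-\varepsilon)\gamma(Q,r)$.
\end{enumerate}
\end{theorem}

For $Q=\{1,\bar q\}$ and $2\le r\le\bar q$ we have $d_1=r$ and $\gamma=s(\bar q)/(r\,s(1))$. This gives the ratio stated in Section~\ref{sec:intro}.

\begin{proof}
We measure power in units of $s(a)$, and write $\rho=s(b)/s(a)$.

\emph{Part (a).} There is nothing to prove if $\gamma<2$, so assume $\gamma\ge2$. By Lemma~\ref{lem:ideal}, it suffices to obtain the gap $\delta_0(\gamma-1)/84$, which is at least $\delta\gamma$.

Let $k_0$ be the number of indices $t$ with $w_t=a$. By \eqref{eq:Clow}, $W_t=t=C(d_t)$ for $t\le k_0$. Hence $k_0<k$, and the definition of $w$ gives
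\begin{equation}\label{eq:k0}
d_{k_0}\le k_0a,\qquad d_{k_0+1}>(k_0+1)a .
\end{equation}
Put $h=\lceil d_{k_0+1}/a\rceil\ge k_0+2$ and $\mu=\min\{k_0+1,\,k-k_0\}$. Let $1\le j\le k-k_0$. Using \eqref{eq:Clow}, $b\ge d_{k_0+1}/(k_0+1)$ and $d_{k_0+1}/a\ge h/2$, we get
\[
C(d_{k_0+j})\ge\frac{d_{k_0+1}+(j-1)b}{a}\ge\frac h2\cdot\frac{k_0+j}{k_0+1}.
\]
Moreover, $W_{k_0+j}=k_0+j\rho$, $C(d_{k_0+j})\ge k_0$, and $j(k_0+1)/(k_0+j)\le\mu$. It follows that
\begin{equation}\label{eq:gup}
\gamma-1\le2\mu\rho/h .
\end{equation}

\emph{Case 1: $\mu\le4$.} Apply Lemma~\ref{lem:extra} with $t=k_0+1$. We have $C_h(d_t)\le h$. We also have $C_{h-1}(d_t)\ge\rho$, because $(h-1)a<d_t$ forces the use of format $b$. By \eqref{eq:gup}, the gap is at least $\delta_0\rho/(3h)\ge\delta_0(\gamma-1)/24$.

\emph{Case 2: $\mu\ge5$.} Put $p=\lfloor(\mu-2)/3\rfloor\ge\mu/7$ and $t=k_0+3p$. Then $t\le k$ and $3p\le k_0-1$, so $t+1\le2k_0$. From $(k_0-1)b<d_{k_0}\le k_0a$ we get $(k_0-1)(b-a)<a$. Therefore
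\begin{equation}\label{eq:dt}
d_t=d_{k_0}+3pb\le k_0a+3pb<(t+1)a .
\end{equation}

Take a 3DM instance from Fact~1. Create one user for each triple, with $k-t$ private subcarriers of cost $0$. Create also $(t+1)|T|-\nu$ \emph{common} subcarriers. Attach $p$ of them to each element of $X\cup Y\cup Z$, using disjoint sets. This leaves
\[
k_0\nu+(t+1)(|T|-\nu)
\]
of them unattached. A common subcarrier has cost $0$ for user $e$ if it is attached to an element of $e$, and cost $1$ otherwise. Let $V=(t+1)|T|\le6h\nu$.

Suppose that there is a matching of size $\nu$. All users put format $b$ on their private subcarriers. A matched user takes the $3p$ subcarriers attached to its elements with format $b$, and $k_0$ unattached ones with format $a$. Every other user takes $t+1$ unattached subcarriers with format $a$. By \eqref{eq:dt} all requirements are met, and the power is at most $V$.

Now consider a feasible allocation for a no-instance. Every user holds at least $t$ common subcarriers. By counting, there is a set $E$ of $\nu$ users that hold exactly $t$. A user in $E$ has exactly $k$ subcarriers. At most $k_0$ of them carry format $a$, since by \eqref{eq:k0}
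\[
(k_0+1)a+(k-k_0-1)b<r .
\]
So at least $t-k_0=3p$ of its common subcarriers carry format $b$.

List the triples of $E$ in any order. Those disjoint from all earlier ones form a matching, and each of the others covers at most two new elements. Hence $E$ covers at most $(3-\delta_0)\nu$ elements, and its users hold at most $p(3-\delta_0)\nu$ common subcarriers at cost $0$. At least $\delta_0p\nu$ subcarriers therefore carry format $b$ at cost $1$. By \eqref{eq:gup}, the gap is at least
\[
\frac{\delta_0p\nu\rho}{6h\nu}\ge\frac{\delta_0\mu\rho}{42h}\ge\frac{\delta_0(\gamma-1)}{84}.
\]

\emph{Part (b).} Take $D$ from Fact~2 for the fraction $\varepsilon/2$, and let $h_0=\max\{2D^3,\lceil2/\varepsilon\rceil\}$. Put $h=\lceil d_1/a\rceil\ge h_0$. Since $d_1>a$, we have $W_t=t\rho$ for all $t$. Also $C(d_t)\ge d_t/a\ge td_1/a>t(h-1)$. Hence $\gamma\le\rho/(h-1)$.

Take an instance from Fact~2 with $\nu$ constraints. We may assume that each constraint is satisfiable on its own. Create a user $e$ for each pair consisting of a constraint and a satisfying assignment of its two variables. User $e$ has $k-1$ private subcarriers of cost $0$, and has cost $0$ on a new subcarrier $f_e$. For each constraint, add a guard of the subcarriers $f_e$ of its users.

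Two users of different constraints \emph{conflict} if they give different values to a common variable. For each conflicting pair, create a subcarrier that has cost $1$ for both. A user is in at most $2D^3\le h$ such pairs. Add private subcarriers of cost $1$ until each user $e$ has exactly $h$ subcarriers of cost $1$. Let $V=h\nu$.

A satisfying assignment selects one user per constraint, with no conflicts. Each selected user takes its $h$ subcarriers of cost $1$ with format $a$, and leaves $f_e$ to the guard. Each other user $e$ takes $f_e$ and spends nothing. The power is $V$.

For a no-instance, select for each constraint a user $e$ whose $f_e$ is held by the guard. The selected users that hold all their $h$ subcarriers of cost $1$ do not conflict. Their values extend to one assignment, so there are at most $\varepsilon\nu/2$ of them. Every other selected user must carry rate $d_1>(h-1)a$ on at most $h-1$ subcarriers of cost $1$, and spends at least $\rho$. The gap is thus at least
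\[
(1-\varepsilon/2)\,\rho/h\ge(1-\varepsilon/2)(1-1/h)\,\gamma\ge(1-\varepsilon)\gamma ,
\]
and Lemma~\ref{lem:ideal} applies.\qed
\end{proof}

\subsection{Any number of transmission formats}

Let $\Gamma(Q)=\sup_r\gamma(Q,r)$. By \eqref{eq:Clow}, $\Gamma(Q)\le s(b)/s(a)$. The algorithm of Section~\ref{sec:algo} has ratio $\Gamma(Q)$ for arbitrary requirements. The next theorem shows that, for every format set, this ratio can be improved at most polynomially.

\begin{theorem}\label{thm:any}
For every $\eta_0$ and $Q$ there is a requirement $r\le b$ such that approximating RRAP$(1,Q,r)$ within any factor $1\le\beta<\delta\,\Gamma(Q)^{1/4}$ is strongly NP-hard.
\end{theorem}

\begin{proof}
Let $H\ge1$ be the largest value of $C_{h-1}(r)/C_h(r)$ over $1\le r\le b$ and $h\ge2$. Lemma~\ref{lem:extra}, with $t=k=1$, gives the gap $\delta_0H/3$ for some $r\le b$. By Lemma~\ref{lem:ideal}, it suffices to show that $\Gamma(Q)\le64H^4$.

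For real $x>0$ put $\varphi(x)=(2^{\eta_0x}-1)/x$, and let $\varphi(0)=\eta_0\ln2$. Then $\varphi(x)=\varphi(0)\int_0^12^{\eta_0xy}\,dy$. So $\varphi$ is increasing, and $\varphi(x/2)^2\le\varphi(0)\varphi(x)$ by the Cauchy--Schwarz inequality. We claim that
\begin{equation}\label{eq:claim}
C_1(r)\le16H^4\,C(r)\qquad\mbox{for }1\le r\le b .
\end{equation}

Let $v$ be the smallest format with $v\ge r/2$. Then $C_1(r)\le HC_2(r)\le2Hs(v)$. If $v=a$, the claim follows from $C(r)\ge s(a)$. Otherwise, let $v'<r/2$ be the format preceding $v$, and put $h=\lceil r/v'\rceil$. A sequence of at most $h-1$ formats with sum at least $r$ must contain a format larger than $v'$. Since $hv'\le2r$, we obtain
\[
s(v)\le C_{h-1}(r)\le HC_h(r)\le Hh\,s(v')\le2Hr\,\varphi(r/2).
\]
Hence $r\varphi(r)\le C_1(r)\le4H^2r\varphi(r/2)$. This gives $\varphi(r/2)/\varphi(0)\le\varphi(r)/\varphi(r/2)\le4H^2$, and therefore $C_1(r)\le16H^4r\varphi(0)$. By \eqref{eq:Clow}, $r\varphi(0)\le C(r)$, which proves \eqref{eq:claim}.

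Now take any requirement. The term $t=1$ in \eqref{eq:gamma} equals $C_1(d_1)/C(d_1)\le16H^4$. For $t\ge2$, we use \eqref{eq:Clow} and $C(b)\le\lceil b/a\rceil s(a)\le2b\varphi(a)$ to get
\[
\frac{W_t}{C(d_t)}\le\frac{t\,s(b)}{(t-1)\,b\,\varphi(a)}\le\frac{4\,C_1(b)}{C(b)}\le64H^4 .
\]
Thus $\Gamma(Q)\le64H^4$.\qed
\end{proof}

\section{An approximation algorithm for RRAP}\label{sec:algo}

The algorithm extends the network flow approach used for one format in \cite{AADM}. It fixes the formats of each user before looking at the gains, and then assigns the subcarriers optimally.

Consider a single-cell instance with arbitrary requirements $r_i$, and let $k_i=\lceil r_i/b\rceil$. If $\sum_ik_i>m$, the instance is infeasible. Otherwise, compute for each user $i$ the sequence $w^i_1,\ldots,w^i_{k_i}$ associated with $r_i$, and create the \emph{slots} $(i,1),\ldots,(i,k_i)$. Placing slot $(i,t)$ on subcarrier $j$ means that user $i$ transmits on $j$ with format $w^i_t$, and has weight $\pi_{ij}s(w^i_t)$. The algorithm returns a minimum-weight assignment of the slots to distinct subcarriers \cite{Kuhn}. There are at most $m$ slots, so it runs in polynomial time.

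\begin{theorem}\label{thm:alg}
On every feasible single-cell instance, the algorithm returns a feasible allocation whose power is at most $\max_i\gamma(Q,r_i)$ times the optimum.
\end{theorem}

\begin{proof}
The allocation is feasible because $\sum_tw^i_t\ge r_i$. Fix an optimal allocation and a user, and drop the index $i$. The user transmits on a set $S$ of at least $k$ subcarriers, with formats $q_j$. Let $\alpha_1\ge\cdots\ge\alpha_k$ be the $k$ smallest costs in $S$, and put $\alpha_{k+1}=0$.

If $\alpha_{t+1}\le\theta<\alpha_t$, exactly $k-t$ subcarriers of $S$ have cost at most $\theta$. They carry rate at most $(k-t)b$, so the others carry rate at least $d_t$. The power of the user is therefore
\[
\sum_{j\in S}\pi_js(q_j)=\int_0^\infty\sum_{j\in S:\,\pi_j>\theta}s(q_j)\,d\theta\ \ge\ \sum_{t=1}^k(\alpha_t-\alpha_{t+1})\,C(d_t).
\]
Now place slot $t$ on the subcarrier corresponding to $\alpha_t$. The weight of these slots is
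\[
\sum_{t=1}^k\alpha_ts(w_t)=\sum_{t=1}^k(\alpha_t-\alpha_{t+1})\,W_t ,
\]
which by \eqref{eq:gamma} is at most $\gamma(Q,r)$ times the power of the user. The sets $S$ of different users are disjoint, so these placements together form an assignment of all the slots. The assignment found by the algorithm has no greater weight.\qed
\end{proof}

This proves Theorem~\ref{thm:dich}(a).

\section{Conclusions}\label{sec:conc}

Unless P${}={}$NP, RRAP$(c,Q,r)$ is solvable in polynomial time exactly when $c=1$ and $\gamma(Q,r)=1$. Every tractable case is solved by one assignment computation, and no other case has a polynomial-time approximation scheme. With one cell and two formats, the same computation attains the best possible ratio up to an absolute constant. The exact order of the best ratio for three or more formats remains open. For instance, let $Q=\{1,\ldots,b\}$ with $b$ even and $\eta_0$ fixed. Lemma~\ref{lem:extra} with $r=b$ and $h=2$ gives the lower bound $\Omega(2^{\eta_0b/2})$, while the bound $\Gamma(Q)$ of Theorem~\ref{thm:alg} is $2^{(1-o(1))\eta_0b}$.

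\end{document}
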